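# In Which Norms Can Saddle Points Be Escaped Efficiently?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Euclidean norm, the number of gradients needed to find a second-order stationary point grows only poly-logarithmically with the dimension $d$. This paper determines the $\ell_p$ and Schatten-$p$ norms for which this remains true: they are exactly those with $p\ge2$. For every norm with a smooth square, we give an algorithm that finds an $\epsilon$-second-order stationary point with $\tilde O(\epsilon^{-7/4})$ gradient evaluations. The result extends to $\ell_\infty$ and the spectral norm. For every $p<2$, we show that any randomized algorithm needs $d^{\Omega(1)}$ evaluations at constant accuracy, although first-order stationarity is dimension-free.

As an application, we solve matrix sensing from any initial point, under a constant restricted isometry parameter, with $\tilde O(\sqrt{\kappa^\star}\log(1/\epsilon))$ evaluations. Here $\kappa^\star$ is the condition number, and there is no polynomial dependence on the rank. The main tool is a procedure that learns, from poly-logarithmically many random probes, a Euclidean geometry in which the Hessian is well behaved.

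## 1 Introduction

Given a function $f:\mathbb R^d\to\mathbb R$ and a norm $\|\cdot\|$, steepest descent repeats the update
$$x_{t+1}=x_t+\operatorname*{argmin}_h\Big\{\langle\nabla f(x_t),h\rangle+\tfrac\ell2\|h\|^2\Big\}.$$
The Euclidean norm gives gradient descent. The $\ell_\infty$ and spectral norms give the sign and orthogonalized updates used to train neural networks (Bernstein and Newhouse, 2024). If $f$ is $\ell$-smooth in the chosen norm, the method reaches $\|\nabla f(x)\|_*\le\epsilon$ within $2\ell(f(x_0)-f^\star)/\epsilon^2$ steps. First-order stationarity is therefore dimension-free in every norm.

A point with a small gradient may be a saddle point. Jin et al. (2017) proved that saddle points can be excluded at a poly-logarithmic cost in $d$. Their theorem and its accelerated successors are Euclidean, and on many problems the dimension returns through the Euclidean parameters.

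For example, let $f(x)=\frac1d\sum_i\cos x_i$. At any fixed Euclidean tolerance and for large $d$, every point is approximately second-order stationary, including the global maximum. In $\ell_\infty$, the same function has constant smoothness parameters and curvature $-1$ at its maximum. A similar effect produces the factor of the rank $r$ in the $\tilde O(r(\kappa^\star)^4)$ bound of Jin et al. for matrix factorization. A Euclidean escape is credited with progress along one direction even when many are available.

This raises the question: **in which norms can a gradient method escape saddle points at an (almost) dimension-free cost?**

The Euclidean argument rests on linear dynamics: near a saddle point, gradient descent acts as the power method. Other norms offer nothing comparable, and finding the most negative curvature in $\ell_\infty$ is as hard as Max-Cut. We show that saddle points can still be escaped efficiently whenever the squared norm is smooth. The method is outlined in Algorithm 1.

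> **Algorithm 1: Norm-Adapted Descent (meta-algorithm)**
>
> For $t=0,1,\dots$:
> 1. Probe $\nabla^2f(x_t)$ with random perturbations, adapting their covariance to the norm.
> 2. If a direction of negative curvature appears, move along it.
> 3. Otherwise the probes yield a small matrix $D$ with $\nabla^2f(x_t)+D\succ0$. Stop if the gradient is small. If it is not, minimize the resulting convex model.

### 1.1 Our Contributions

- For every $S$-smooth norm (Definition 2), we find an $\epsilon$-second-order stationary point with $\tilde O(S^{7/2}\epsilon^{-7/4})$ gradients (Theorem 1). This is almost dimension-free for all $\ell_p$ and Schatten-$p$ norms with $2\le p\le\infty$.
- For $1\le p<2$, every randomized algorithm needs polynomially many queries in $d$ (Theorem 3). The Euclidean norm is thus the exact boundary of the phenomenon in both families.
- For matrix sensing, we obtain global convergence in $\tilde O(\sqrt{\kappa^\star}\log(1/\epsilon))$ queries at every rank (Theorem 4).
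- The upper bounds come from a factorization theorem for quadratic forms that uses few matrix-vector products (Theorem 5).

### 1.2 Related Work

| Norm | Method | Gradient queries |
|---|---|---|
| $\ell_2$ | Jin et al. (2017) | $\tilde O(\epsilon^{-2})$ |
| $\ell_2$ | Jin et al. (2018); Zhang and Li (2021) | $\tilde O(\epsilon^{-7/4})$ |
| $\ell_\infty$ | Euclidean bounds, by norm equivalence | $\tilde O(d^{7/2}\epsilon^{-7/4})$ |
| any | Cubic regularization with finite-difference Hessians | $O(d\,\epsilon^{-3/2})$ |
| $\ell_p$, Schatten-$p$, $p\ge2$ | **This work** | $\tilde O(\epsilon^{-7/4})$ |
| $\ell_p$, Schatten-$p$, $p<2$ | **This work** (lower bound) | $d^{\Omega(1)}$ |

*Table 1: Cost of second-order stationarity, with all other parameters constant in the given norm.*

**Euclidean methods:** The rate $\tilde O(\epsilon^{-7/4})$ is due to Agarwal et al. (2017) and Carmon et al. (2018). Versions using only gradients were given by Jin et al. (2018), Allen-Zhu and Li (2018), and Zhang and Li (2021). The exponent is optimal even for first-order stationarity (Zhou, 2026; Zhang et al., 2026). Our outer loop follows Carmon et al. in alternating between negative curvature and almost convex subproblems, and it uses the cubic model of Nesterov and Polyak (2006). Gratton and Toint (2023) study regularization in general norms with full derivative information.

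**Quadratic forms on normed spaces:** The existence of a Euclidean form dominating a given form on a space of type 2 follows from Kwapień (1972). For explicitly given matrices, logarithmic approximations to quadratic optimization over the cube are due to Nemirovski et al. (1999) and Charikar and Wirth (2004). Bhattiprolu et al. (2021) show that type 2 plays a central role in the computational problem for general norms. Our setting differs in that the algorithm cannot afford to read the matrix.

The closest algorithmic work we know is that of Jambulapati et al. (2023), who use a homotopy to recover structured preconditioners for positive definite matrices. We also borrow shift-and-invert iteration (Garber et al., 2016) and trace-power potentials (Lee and Sun, 2015). Our lower bound uses zero-chains (Carmon et al., 2020) and spiked Gaussian matrices (Simchowitz et al., 2018).

**Matrix sensing:** The landscape was analyzed by Bhojanapalli et al. (2016) and Ge et al. (2017). Methods designed for this problem, using rank projections or spectral initialization, already have fast rates (Jain et al., 2010; Li and Huang, 2026). Our result concerns generic local search on the factored objective from an arbitrary point.

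## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for a known norm on $\mathbb R^d$, $d\ge2$, and $\|\cdot\|_*$ for its dual. The Euclidean norm is $|\cdot|$, and $|x|_A^2=x^\top Ax$ for $A\succeq0$. For such $A$ we set $\|A\|=\sup_{\|x\|\le1}x^\top Ax$, so that $\|Ax\|_*\le\|A\|\,\|x\|$. We let $\Psi(x)=\frac12\|x\|^2$ and $f^\star=\inf f$. The notation $\tilde O$ hides powers of logarithms of the problem parameters.

A *query* returns the exact value and gradient of $f$ at one point. We measure complexity by the number of queries.

### 2.2 Stationary Points and Smooth Norms

**Assumption A1.** The function $f$ is $\ell$-smooth and $\rho$-Hessian Lipschitz in $\|\cdot\|$. That is, for all $x,y,u,v$,
$$|u^\top\nabla^2f(x)v|\le\ell\|u\|\|v\|,\qquad|u^\top(\nabla^2f(x)-\nabla^2f(y))v|\le\rho\|x-y\|\|u\|\|v\|.$$

**Definition 1.** A point $x$ is an **$\epsilon$-second-order stationary point** if
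$$\|\nabla f(x)\|_*\le\epsilon\qquad\text{and}\qquad v^\top\nabla^2f(x)v\ge-\sqrt{\rho\epsilon}\,\|v\|^2\ \text{ for all }v.$$

For the Euclidean norm this is the standard definition.

**Definition 2.** A norm is **$S$-smooth** if $\|x+h\|^2+\|x-h\|^2\le2\|x\|^2+2S\|h\|^2$ for all $x,h$.

For $2\le p<\infty$, the $\ell_p$ and Schatten-$p$ norms are $(p-1)$-smooth (Ball et al., 1994). The inequality is preserved by composing with linear maps and by adding or averaging squared norms.

## 3 Main Result

Algorithm 2 uses a subroutine CURVATURE, specified in Theorem 5. It returns either a direction of curvature at most $-\lambda$, or a matrix $D$ of norm at most $\gamma$ that makes the Hessian positive definite. Hessian-vector products are obtained from differences of gradients.

> **Algorithm 2: Norm-Adapted Descent**
>
> Set $\gamma=\sqrt{\rho\epsilon}$, $\ \chi=\log\big(\frac{dS\ell}{\gamma\delta}(1+\frac{\rho^2\Delta}{\gamma^3})\big)$ and $\lambda=c\gamma/(S\chi)$. Starting at $x=x_0$, repeat:
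> 1. Let $g=\nabla f(x)$ and $H=\nabla^2f(x)$. Run CURVATURE$(H,\ell,\lambda)$.
> 2. If it returns a vector $y$, let $h=\pm\frac{\lambda}{\rho}\frac y{\|y\|}$, with the sign chosen so that $g^\top h\le0$.
> 3. If it returns a matrix $D$ and $\|g\|_*\le\epsilon$, **return** $x$.
> 4. If it returns a matrix $D$ and $\|g\|_*>\epsilon$, let $h$ minimize $g^\top h+\frac12h^\top(H+D)h+\frac\rho3\|h\|^3$.
> 5. Set $x\leftarrow x+h$.

**Theorem 1.** *There is an absolute constant $c>0$ such that the following holds. Let the norm be $S$-smooth and let $f$ satisfy A1. Let $\Delta\ge f(x_0)-f^\star$, $\epsilon\le\ell^2/\rho$ and $\delta\in(0,\frac12)$. With probability at least $1-\delta$, Algorithm 2 returns an $\epsilon$-second-order stationary point after*
$$\tilde O\left(S^{7/2}\,\frac{\ell^{1/2}\rho^{1/4}\Delta}{\epsilon^{7/4}}+\frac{(S\ell)^{1/2}}{(\rho\epsilon)^{1/4}}\right)$$
*queries. The hidden factor is a fixed power of $\chi$.*

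A norm within a constant factor of a smooth one is just as good. Suppose $\|\cdot\|\le\|\cdot\|'\le2\|\cdot\|$. Then A1 passes from $\|\cdot\|$ to $\|\cdot\|'$, and an $\epsilon/16$-second-order stationary point for $\|\cdot\|'$ is an $\epsilon$-second-order stationary point for $\|\cdot\|$. For $p>q:=2\lceil\ln d\rceil$ we may therefore replace the $p$-norm by the $q$-norm.

**Corollary 2.** *For the $\ell_p$ and Schatten-$p$ norms with $2\le p\le\infty$, the bound of Theorem 1 holds with $S=O(\min\{p,\log d\})$.*

Apart from its queries, the algorithm performs linear algebra, evaluates $\nabla^2\Psi$, and solves convex problems built from the norm. For even $q$, and hence for $\ell_\infty$ and the spectral norm, all of these are explicit. No NP-hard subproblem is solved.

### 3.1 Norms in Which Escape Is Expensive

**Theorem 3.** *There are absolute constants $C_0,\epsilon_0>0$, and for each $p\in[1,2)$ a constant $c_p>0$, such that the following holds for all large $d$. For every randomized algorithm making at most $d^{c_p}$ queries, there is a function $f$ such that:*

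1. *$f$ satisfies A1 in $\ell_p$ with $\ell=\rho=C_0$, and $f(0)-f^\star\le C_0$;*
2. *with probability at least $1/2$, the output is not an $\epsilon_0$-second-order stationary point of $f$.*

The same holds for the Schatten-$p$ norm on $d\times d$ matrices, by applying $f$ to the diagonal. Taking the diagonal is a contraction onto an isometric copy of $\ell_p$. On these functions, steepest descent finds an $\epsilon_0$-first-order stationary point in $O(1)$ steps, so the entire cost comes from the curvature requirement.

## 4 Example — Matrix Sensing

Let $M^\star\succeq0$ be a $d\times d$ matrix of rank $r$. Denote its largest and smallest nonzero eigenvalues by $\sigma_1$ and $\sigma_r$, and let $\kappa^\star=\sigma_1/\sigma_r$. Consider
$$\min_{U\in\mathbb R^{d\times r}}f(U)=\tfrac12|\mathcal A(UU^\top-M^\star)|^2.$$
We assume that the linear map $\mathcal A$ satisfies
$$0.9\|E\|_F^2\le|\mathcal A(E)|^2\le1.1\|E\|_F^2\quad\text{for all symmetric }E\text{ of rank at most }2r.\tag{1}$$
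This holds with high probability for $O(dr)$ Gaussian measurements (Candès and Plan, 2011). The identity map gives matrix factorization.

The quartic part of $f$ is comparable to the fourth power of the Schatten-4 norm $\|\cdot\|_{S_4}$. At a point $U$ we therefore use the 3-smooth norm
$$\|Y\|^2=\sqrt{2f(U)}\,\|Y\|_{S_4}^2+\sigma_r\|Y\|_F^2.\tag{2}$$

**Theorem 4.** *Assume (1), with $\sigma_1,\sigma_r$ known. Run Algorithm 1 from any $U_0$, with the norm (2) and the steps given in Appendix C. For $\epsilon\le f(U_0)/2$, with probability at least $1-\delta$, it reaches $f(U)\le\epsilon$ after*
$$\tilde O\Big(\sqrt{\kappa^\star}\,\log\frac{f(U_0)}\epsilon\Big)$$
*queries. The hidden factor is a fixed power of $\log\big(d\kappa^\star\log(f(U_0)/\epsilon)/\delta\big)$.*

Jin et al. (2017) suggested that the dependence on the condition number in their bound could be reduced. Theorem 4 reduces it to a square root. It also removes the factor $r$ and the polynomial dependence on the size of $U_0$. The algorithm differs from theirs, and we make no claim about the rate of plain perturbed gradient descent.

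## 5 Proof Sketch for Theorem 1

### 5.1 Negative Curvature or a Convex Model

Theorem 1 follows by a standard descent argument from the next result.

**Theorem 5.** *Let the norm be $S$-smooth, and let $H$ be symmetric with $|x^\top Hx|\le\ell\|x\|^2$ for all $x$. Let $0<\lambda\le\ell$, $\kappa=\ell/\lambda$ and $\delta\in(0,\frac12)$. Put $\Lambda=CS\log(d\kappa/\delta)$, where $C$ is an absolute constant. The procedure CURVATURE uses $\tilde O(\sqrt\kappa)$ products with $H$. With probability at least $1-\delta$ it returns one of the following:*

1. *a vector $y\ne0$ with $y^\top Hy\le-\lambda\|y\|^2$;*
2. *an explicit matrix $D$ with*
$$\tfrac1{64}D\preceq H+D\preceq2\kappa D,\qquad\tfrac{\lambda}{4d}\|x\|^2\le x^\top Dx\le\Lambda\lambda\|x\|^2\ \text{ for all }x.$$

The matrix $D$ has two uses. It certifies that the curvature is at least $-\Lambda\lambda$. It also preconditions the convex model, which can then be minimized by Euclidean acceleration.

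### 5.2 Main Lemma: Learning the Geometry from One Probe at a Time

We start with a large $D$ and shrink it geometrically. Shrinking is obstructed by the directions in which $H+D$ is nearly singular relative to $D$. There may be $\Omega(d)$ of them, so they cannot be treated one by one.

We draw a Gaussian vector $v$ concentrated on these directions and split it as $v=y+z$, making both $\|y\|$ and $|z|_{H+D}$ as small as possible. If the split is cheap, then $y$ is a direction of negative curvature in the given norm.

If the split is expensive, we add $\lambda\nabla^2\Psi(y)$ to $D$. Smoothness of the norm makes this matrix small. Although it is computed from a single sample, Gaussian integration by parts shows that in expectation it repairs a constant fraction of *all* the obstructing directions. Logarithmically many samples therefore suffice.

## 6 Conclusion

Among the $\ell_p$ and Schatten-$p$ norms, saddle points can be escaped at an almost dimension-free cost exactly when $p\ge2$. In that range the optimal Euclidean exponent $7/4$ is attained. Choosing the norm to fit the problem can remove polynomial factors that a Euclidean analysis leaves behind.

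We have not optimized the powers of $S$ and $\log d$, or the exponent $c_p$. It remains open whether a single geometric invariant, such as the type-2 constant, determines the cost in every norm. It is also open whether a single-loop perturbed steepest descent achieves an almost dimension-free rate.

## Appendix A. Detailed Proof of Theorem 1

We first derive Theorem 1 from Theorem 5. We then derive Theorem 5 from the main lemma, and finally prove that lemma.

### A.1 General Framework

All subproblems are solved with the following standard fact.

**Lemma 6.** *Let $R\succ0$ be known, and let $R/64\preceq P\preceq2\kappa R$. Given a vector $b$ and a convex function $\varphi$, let $y^\star$ minimize $\frac12y^\top Py-b^\top y+\varphi(y)$. For $\zeta\le\frac12$, a point with $|y-y^\star|_R\le\zeta|y^\star|_R$ can be found with $O(\sqrt\kappa\log(1/\zeta))$ products with $P$.*

*Proof.* Run the accelerated proximal gradient method in the inner product of $R$. After $t$ steps from $y_0$, its objective error is at most $4\kappa|y_0-y^\star|_R^2/(t+1)^2$ (Beck and Teboulle, 2009). By strong convexity, $O(\sqrt\kappa)$ steps halve the distance to $y^\star$. Start at zero and restart after each halving. ∎

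The quotient $(\nabla f(x+tv)-\nabla f(x))/t$ differs from $\nabla^2f(x)v$ by at most $\rho t\|v\|^2/2$ in the dual norm, and $t>0$ can be as small as we wish. The method of Lemma 6 is a finite composition of Lipschitz maps. We may therefore count each Hessian-vector product as one query.

**Proof of Theorem 1.** Let $N=2+500\rho^2\Delta/\lambda^3$, and run each call of CURVATURE with failure probability $\delta/N$. For $c$ small enough, the factor $\Lambda$ of Theorem 5 satisfies $\Lambda\lambda\le\gamma$. With probability at least $1-\delta$ the first $N$ calls succeed, and we assume this from now on.

If the algorithm returns $x$, then $\|g\|_*\le\epsilon$ and $v^\top Hv\ge-v^\top Dv\ge-\gamma\|v\|^2$ for all $v$. So the output is correct.

A step along negative curvature gives
$$f(x+h)-f(x)\le-\tfrac\lambda2\|h\|^2+\tfrac\rho6\|h\|^3=-\frac{\lambda^3}{3\rho^2}.$$
Next let $h$ be the exact minimizer in line 4. The model value at $h$ is nonpositive, and optimality gives $\|g+(H+D)h\|_*=\rho\|h\|^2$. Hence
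$$f(x+h)-f(x)\le-\tfrac\rho6\|h\|^3,\qquad\|\nabla f(x+h)\|_*\le\gamma\|h\|+\tfrac32\rho\|h\|^2.\tag{3}$$
There are two cases.

1. If $\|h\|\ge\gamma/(3\rho)$, then $f$ decreases by at least $\lambda^3/(162\rho^2)$.
2. Otherwise the new gradient has dual norm at most $\epsilon/2$. The next iteration then returns or follows negative curvature.

We compute $h$ by Lemma 6 with $R=D$. We choose the accuracy so that the error changes the new gradient by at most $\epsilon/2$ and the new value by at most $\lambda^3/(1000\rho^2)$. Any two consecutive steps then decrease $f$ by at least $\lambda^3/(250\rho^2)$, so there are at most $N$ iterations.

Along the run, $f(x)\le f(x_0)+\lambda^3/\rho^2$, so (3) gives $\|h\|=O(N^{1/3}\lambda/\rho)$. It therefore suffices to take $1/\zeta$ polynomial in $d,\Lambda,\ell/\lambda$ and $N$. Each iteration costs $\tilde O(\sqrt{\ell/\lambda})$ queries, and multiplying by $N$ proves the bound. ∎

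### A.2 Proof of Theorem 5

**Regularizing the norm.** By John's theorem we can choose coordinates in which $|x|\le\|x\|\le\sqrt d\,|x|$. Replace $\|x\|^2$ by $\mathbb E\|x+d^{-1}Gx\|^2$, where $G$ has independent standard Gaussian entries. The new norm is $S$-smooth and lies between the old norm and twice the old norm. It is enough to prove the theorem for it.

Since $Gx\sim\mathcal N(0,|x|^2I)$, we can differentiate the Gaussian density. This shows that the new $\Psi$ is smooth away from zero, with third derivatives at most $d^{O(1)}$ on the Euclidean unit sphere. We now have
$$|x|\le\|x\|\le2\sqrt d\,|x|,\qquad\nabla^2\Psi(y)\succeq0,\qquad\|\nabla^2\Psi(y)\|\le S\quad(y\ne0).\tag{4}$$
The last bound follows from Definition 2 by letting $h\to0$.

Let $q=2k-1$ be the least odd integer with $q\ge96\ln d$. For a failure probability $\delta'$, let $J=\lceil768(q+\ln(d/\delta'))\rceil$.

> **Algorithm 3: REDUCE$(H,D,\lambda)$**
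>
> Set $B=0$. Repeat $J$ times:
> 1. Let $P=H+D+B$. Draw $\xi\sim\mathcal N(0,D^{-1})$ and set $v=(P^{-1}D)^k\xi$.
> 2. Let $y$ minimize $\lambda\|y\|^2+|v-y|_P^2$.
> 3. If $y^\top Hy\le-2\lambda\|y\|^2$, **return** $y$.
> 4. Set $B\leftarrow B+\lambda(\nabla^2\Psi(y)+I)$.
>
> **Return** $B$.

**Lemma 7 (main lemma).** *Suppose $H+D\succeq D/64$, $H\preceq\kappa D$ and $D\succeq\lambda I$, where $\kappa\ge1$. With probability at least $1-\delta'$, REDUCE returns either a vector $y\ne0$ with $y^\top Hy\le-\lambda\|y\|^2$, or a matrix $B\succeq\lambda I$ with*
$$H+D+B\succeq D/32,\qquad\|B\|\le2SJ\lambda.$$
*It can be implemented with $\sqrt\kappa\,\mathrm{polylog}(d,\kappa,S,\|D\|/\lambda,1/\delta')$ products with $H$.*

The second outcome lets us shrink $D$. For any $F\succeq0$, the matrix $D'=\frac{63}{64}D+2B+F$ satisfies
$$H+D'\succeq\tfrac1{64}D+B+F\succeq\tfrac1{64}D'.\tag{5}$$

CURVATURE has two stages, which together make $O(\log(d\kappa))$ calls to REDUCE. We let $\delta'$ be $\delta$ divided by the number of calls. Then $J=O(\log(d\kappa/\delta))$, and we may assume that every call succeeds.

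**Stage 1: bounding $H$ on both sides.** Start with $D=8d\ell I$. By (4), $\pm H+D\succeq D/64$ and $\|D\|\le8d\ell$. Repeat the following $\lceil64\ln(8d)\rceil$ times:
$$B_\pm=\text{REDUCE}(\pm H,D,2\ell),\qquad D\leftarrow\tfrac{63}{64}D+2B_++2B_-.$$
No call returns a vector, because $|y^\top Hy|\le\ell\|y\|^2$. By (5), the inequalities $\pm H+D\succeq D/64$ are preserved. They imply $\pm H\preceq D$, so Lemma 7 applies throughout with condition parameter $1$.

Each update replaces $\|D\|$ by at most $\frac{63}{64}\|D\|+16SJ\ell$. The final matrix $D_0$ therefore satisfies
$$H\preceq D_0,\qquad H+D_0\succeq D_0/64,\qquad\|D_0\|\le1025\,SJ\ell.$$

**Stage 2: shrinking on one side.** Start with $D=D_0$. Repeat the following $\lceil64\ln\kappa\rceil$ times. Call REDUCE$(H,D,\lambda)$. If it returns a vector, return that vector. Otherwise set
$$D\leftarrow\tfrac{63}{64}D+2B+D_0/\kappa.$$
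By (5), $H+D\succeq D/64$ throughout. Also $D\succeq\lambda I$, and $D\succeq D_0/\kappa$ gives $H\preceq\kappa D$. At the end,
$$\|D\|\le\|D_0\|/\kappa+64\big(4SJ\lambda+\|D_0\|/\kappa\big)=O(SJ\lambda).$$
We return $D$. Together with (4), these inequalities give the second outcome of Theorem 5. The query bound follows from Lemma 7. ∎

### A.3 Proof of the Main Lemma

We first analyze the algorithm with exact subproblem solutions. Condition on the state at the start of a round, and define
$$\Sigma=P^{-1/2}DP^{-1/2},\qquad s=\lambda_{\max}(\Sigma),\qquad\Phi=\operatorname{tr}\Sigma^q,\qquad W=\Sigma^q/\Phi.$$
The matrix $\Sigma$ has the same eigenvalues as $D^{1/2}P^{-1}D^{1/2}$, so these eigenvalues do not increase as $B$ grows. Initially $s\le64$. The desired conclusion $P\succeq D/32$ holds once $s\le32$.

The vector $P^{1/2}v$ has covariance $\Sigma^q$. Scaling $v$ scales $y$ and changes neither the test nor the update. We may therefore assume that $u=P^{1/2}v\sim\mathcal N(0,W)$. Let
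$$e(u)=\min_y\Big\{\lambda\Psi(y)+\tfrac12|u-P^{1/2}y|^2\Big\},$$
so that $2e(u)=\lambda\|y\|^2+|v-y|_P^2$ at the minimizer $y$.

**Step 1: an expensive split reduces the potential.** The function $e$ is a Moreau envelope, so it is convex with a 1-Lipschitz gradient. It is also homogeneous of degree two. Optimality of $y$ gives
$$u=P^{1/2}y+\lambda P^{-1/2}\nabla\Psi(y),\qquad\nabla e(u)=u-P^{1/2}y.$$
In particular $y\ne0$ when $u\ne0$. Differentiating these identities yields
$$M:=\nabla^2e(u)=I-\big(I+\lambda P^{-1/2}\nabla^2\Psi(y)P^{-1/2}\big)^{-1},\qquad0\preceq M\preceq I.$$
Gaussian integration by parts and Euler's identity give
$$\mathbb E\operatorname{tr}(WM)=\mathbb E\langle u,\nabla e(u)\rangle=\mathbb E[2e(u)].\tag{6}$$

We have $(P+\lambda\nabla^2\Psi(y))^{-1}=P^{-1/2}(I-M)P^{-1/2}$. After $\lambda\nabla^2\Psi(y)$ is added to $B$, the new $\Sigma$ thus has the eigenvalues of $(I-M)^{1/2}\Sigma(I-M)^{1/2}$. Any larger increment can only lower them.

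The inequality of Lieb and Thirring (1976) states that $\operatorname{tr}(X^{1/2}YX^{1/2})^q\le\operatorname{tr}(X^qY^q)$ for $X,Y\succeq0$ and $q\ge1$. Since $(I-M)^q\preceq I-M$, the new potential satisfies
$$\Phi'\le\operatorname{tr}\big((I-M)\Sigma^q\big)=\Phi\,\big(1-\operatorname{tr}(WM)\big).\tag{7}$$

**Step 2: the probe lies in the obstructing directions.** We have $\mathbb E|u|^2=1$ and $\mathbb E|u|^4\le3$. By the Paley–Zygmund inequality, $|u|^2\ge\frac12$ with probability at least $\frac1{12}$.

The power mean inequality gives $\operatorname{tr}\Sigma^{q+1}/\Phi\ge(\Phi/d)^{1/q}\ge s\,d^{-1/q}$. So the nonnegative variable $|u|^2-u^\top\Sigma u/s$ has mean at most $1-d^{-1/q}\le\frac1{96}$. It exceeds $\frac14$ with probability at most $\frac1{24}$.

Since $|u|=|v|_P$ and $u^\top\Sigma u=|v|_D^2$, with probability at least $\frac1{24}$ we have
$$|v|_P^2\ge\tfrac12\qquad\text{and}\qquad|v|_D^2\ge\tfrac s2|v|_P^2.\tag{8}$$

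**Step 3: a cheap split gives negative curvature.** Suppose that $s\ge32$, that (8) holds, and that $2e(u)\le|v|_P^2/8$. Then $|v-y|_D^2\le s|v-y|_P^2\le s|v|_P^2/8$. The triangle inequality gives
$$|y|_D^2\ge\tfrac s8|v|_P^2,\qquad|y|_P^2\le2|v|_P^2.$$
Also $\lambda\|y\|^2\le|v|_P^2/8$. Therefore
$$y^\top Hy\le|y|_P^2-|y|_D^2\le-2|v|_P^2\le-16\lambda\|y\|^2,\tag{9}$$
and the round returns a vector.

**Step 4: conclusion.** Let $s\ge32$. On the event (8), either the round returns or $2e(u)\ge\frac1{16}$. Thus either the round returns with probability at least $\frac1{48}$, or (6) gives $\mathbb E\operatorname{tr}(WM)\ge\frac1{768}$. In both cases, (7) implies
$$\mathbb E\big[\Phi'\,\mathbf 1\{\text{the round does not return}\}\big]\le\big(1-\tfrac1{768}\big)\Phi.$$
Let $\mathcal E_t$ be the event that, after $t$ rounds, no vector has been returned and $s\ge32$. These events decrease with $t$. Hence $\mathbb E[\Phi_t\mathbf 1_{\mathcal E_t}]\le e^{-t/768}d\,64^q$. On $\mathcal E_t$ we have $\Phi_t\ge32^q$, so
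$$\Pr(\mathcal E_J)\le d\,2^qe^{-J/768}\le\delta'.$$
By (4), each increment of $B$ has norm at most $(S+1)\lambda\le2S\lambda$. This proves the guarantee for exact solutions.

**Implementation.** Each round consists of $k$ linear solves with $P$ and one convex minimization. Lemma 6 applies to all of them with $R=D+B$. Let $K$ denote a sufficiently large polynomial in $d,\kappa,S,J$ and $\|D\|/\lambda$.

The eigenvalues of $D$, $R$ and $P$ lie in $[\lambda/K,\lambda K]$. The map $v\mapsto y$ is nonexpansive in $|\cdot|_P$. The identity $v=y+\lambda P^{-1}\nabla\Psi(y)$ gives $|y|\ge|v|/K$. Taking $\zeta=K^{-O(k)}$ in Lemma 6 therefore gives an approximation $\hat y$ with any prescribed inverse-polynomial relative error. By the bound on the third derivatives of $\Psi$, we can ensure that:

- $\nabla^2\Psi(\hat y)+I\succeq\nabla^2\Psi(y)$;
- the computed curvature quotient is within $\lambda$ of both $\hat y^\top H\hat y/\|\hat y\|^2$ and $y^\top Hy/\|y\|^2$.

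The first property preserves (7). The second ensures that (9) still triggers the test, and that any returned vector has curvature at most $-\lambda$. Each round is analyzed conditionally on the matrix $B$ actually computed, so errors do not accumulate. The total cost is $O(Jk^2\sqrt\kappa\log K)$ products. ∎

## Appendix B. Proof of Theorem 3

We hide negative curvature in a few coordinates and mask it with random quadratic forms. These forms are large in $\ell_2$ but negligible in $\ell_p$. They must be cut off to keep $f$ bounded below, so we arrange them in a chain in which switching off one mask switches on the next. A second chain prevents the algorithm from stopping far from the origin.

Fix $p\in[1,2)$, and let $\alpha=\frac1p-\frac12$ and $\eta=\alpha^2/8$. Let $T$ be large and $n=T^{C_p}$, where $C_p$ is a large integer. Set
$$\nu=n^{\eta-1/2},\qquad\theta=n^{-\alpha/8},\qquad L=T^3,\qquad R=T^4.$$
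A quantity is *negligible* if it is at most $T^{O(1)}n^{-\eta}$ with an absolute exponent. In particular $\theta$ is negligible. For $C_p$ large enough, all negligible quantities below tend to zero as $T\to\infty$.

Derivatives are measured as multilinear forms on $\ell_p$. Since $|v|\le\|v\|_p$, Euclidean bounds on them also apply.

### B.1 A Chain of Masks

Let $\beta:\mathbb R\to[0,1]$ be smooth, even and nonincreasing on $[0,\infty)$, with $\beta=1$ on $[-1,1]$ and $\beta=0$ outside $(-2,2)$. Put
$$\phi(t)=\int_0^t\beta,\qquad\psi(t)=2\operatorname{sign}(t)(1-\beta(t)).$$
Then $|\phi|\le2$ and $\psi'=2|\beta'|$. For $q,N\in\mathbb R^T$, let $a_0=0$ and $a_j=\beta(q_j)\beta(N_j)$, and define
$$\Gamma(q,N)=\sum_{j=1}^T\beta(N_j)\big[(1-a_{j-1})\phi(q_j)+\psi(q_j)\big].$$
Call layer $j$ *idle* if $|q_j|<1$ and $|N_j|<1$.

**Lemma 8.** *The function $\Gamma$ has the following properties.*

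1. *$|\Gamma|\le4T$, and its partial derivatives of any fixed positive order are $O(1)$. Those involving $q_j$ or $N_j$ vanish when $N_j\ge2$.*
2. *If layer $T$ is idle, then $\partial\Gamma/\partial q_j\ge\frac14$ for some $j$.*
3. *If layers $t,\dots,T$ are idle, then the terms with $j>t$ vanish in a neighborhood.*

*Proof.* Each layer occurs in at most two terms, and its dependence on $(q_j,N_j)$ always carries the factor $\beta(N_j)$. This gives the first claim. For the second, since $|\phi|\le2$,
$$\frac{\partial\Gamma}{\partial q_j}=(1-a_{j-1})a_j+\beta(N_j)\big[2|\beta'(q_j)|-\beta'(q_j)\beta(N_{j+1})\phi(q_{j+1})\big]\ge(1-a_{j-1})a_j,$$
where the term with index $T+1$ is omitted. Take the first $j$ with $a_j\ge\frac12$. For the third claim, $a_{j-1}=1$ and $\psi(q_j)=0$ locally for every $j>t$. ∎

Write $x=(x_1,\dots,x_T)$ with $x_j\in\mathbb R^n$. For symmetric matrices $A=(A_1,\dots,A_T)$, define
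$$q^A_j=\tfrac T2x_j^\top A_jx_j,\qquad N^A_j=2\sum_{i=1}^n\Big(1-\beta\big((A_jx_j)_i/\theta\big)\Big)^4,\qquad G^A(x)=\tfrac1T\Gamma(q^A,N^A).$$
Let $W_1,\dots,W_T$ be independent symmetric Gaussian matrices, with entries of variance $1$ off the diagonal and $2$ on it. With probability $1-o(1)$, all of them have spectral norm at most $3\sqrt n$ and entries at most $\log n$ in absolute value. We then call $W$ *regular*. From now on $q$ and $N$ denote $q^{\nu W}$ and $N^{\nu W}$.

**Lemma 9.** *If $W$ is regular, $|x|\le2R$ and $N_j<2$, then the first three derivatives of $q_j$ and $N_j$ at $x$ are negligible.*

*Proof.* Let $\|v\|_p\le1$, so that $|v|\le1$ and $\|v\|_1\le n^{1/2-\alpha}$. Then
$$|\nu W_jv|\le3n^\eta,\qquad\|\nu W_jv\|_\infty\le n^{\eta-\alpha}\log n\le\theta.$$
Interpolating between these gives $\|\nu W_jv\|_4\le(3n^{2\eta-\alpha}\log n)^{1/2}\le\theta^2$.

For $k\le3$, the $k$-th derivative of $(1-\beta)^4$ is $O((1-\beta)^{4-k})$. Hölder's inequality and $N_j<2$ therefore bound the $k$-th derivative of $N_j$ by $O((\theta^2/\theta)^k)=O(\theta)$.

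The dual exponent $p^*$ satisfies $\|u\|_{p^*}\le|u|^{1-2\alpha}\|u\|_\infty^{2\alpha}$, and $\theta^{2\alpha}=n^{-2\eta}$. The condition $N_j<2$ forces $\|\nu W_jx_j\|_\infty<2\theta$, while $|\nu W_jx_j|\le6Rn^\eta$. Hence
$$\|\nu W_jx_j\|_{p^*}\le12Rn^{-\eta},\qquad\|\nu W_jv\|_{p^*}\le3n^{-\eta}.$$
Multiplied by $T$, these bound the two nonzero derivatives of $q_j$. ∎

### B.2 The Hard Function

Choose independent uniform indices $i_1,\dots,i_T\in[n]$. Let $z_j=(x_j)_{i_j}$ and $s_j=z_j^2/2$, and let $c=\nabla_q\Gamma(q,N)$. Define
$$E=\tfrac1T\big[\Gamma(q-Ts,N)-\Gamma(q,N)\big]+\langle c,s\rangle,$$
$$F(x)=\tfrac1T\Gamma(q,N)-\beta(|z|^2)\langle c,s\rangle+\beta(|z|^2/\theta^2)\,E.$$

Let $H_j=\nu W_j-e_{i_j}e_{i_j}^\top$, so that $q^H=q-Ts$. The vectors $H_jx_j$ and $\nu W_jx_j$ differ only in coordinate $i_j$, where they differ by $z_j$. Coordinates smaller than $\theta$ do not contribute to $N_j$ or $N_j^H$. It follows that
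$$F=G^H\text{ near }x\quad\text{whenever}\quad|z|<\theta/2\ \text{ and }\ |(H_jx_j)_{i_j}|<\theta/2\text{ for all }j.\tag{10}$$

For the second chain, choose independent uniform signs $\sigma_1,\dots,\sigma_T$. Let $b$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $y\in\mathbb R^T$, put
$$K(y)=\sum_{t=1}^T\big(2+\phi(\sigma_ty_t)\big)\prod_{u<t}b(\sigma_uy_u)\in[0,4T].$$
The hard function is
$$f(x,y)=\beta\Big(\frac{|x|^2}{2R^2}\Big)F(x)+\frac{|y|^2}{2L}+2L\Big(1-\beta\Big(\frac{|x|^2}{R^2}\Big)\Big)\big(4T-K(y/L)\big).$$

**Lemma 10.** *Let $W$ be regular and $T$ large.*

1. *$f$ satisfies A1 in $\ell_p$ with $\ell=\rho=C_0$, and $f(0)-f^\star\le C_0$, for an absolute constant $C_0$.*
2. *If $|x|^2<2R^2$, $|z|<\theta$ and layer $T$ is idle, then $\nabla^2f(x,y)$ has a diagonal entry at most $-\frac15$.*
3. *If $|x|^2\ge2R^2$ and $\sigma_ty_t<L$ for some $t$, then $\|\nabla f(x,y)\|_\infty\ge1$.*

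*Proof.* The first term of $f$ vanishes for $|x|\ge2R$. On $|x|\le2R$ we examine the three terms of $F$, up to their third derivatives.

The first term is bounded by $4$. By Lemmas 8 and 9, its derivatives and those of $c$ are negligible.

In the second term, each $c_j$ is $O(1)$. With $c$ held fixed, this term is a quadratic form of bounded Euclidean norm multiplied by a fixed radial cutoff. So it is $O(1)$, as are its derivatives. The contributions from derivatives of $c$ are negligible.

For the third term, Taylor's formula gives
$$E=T\int_0^1(1-\tau)\,s^\top\nabla_q^2\Gamma(q-\tau Ts,N)\,s\,d\tau.$$
On $|z|\le2\theta$, Lemmas 8 and 9 bound its $k$-th derivative by $T^{O(1)}\theta^{4-k}$. The $k$-th derivative of $\beta(|z|^2/\theta^2)$ is $O(\theta^{-k})$. So the third term and its first three derivatives are negligible.

The radial cutoffs in $f$ have $k$-th derivatives $O(R^{-k})$, and $K$ has $k$-th derivative $O(T^{1+k/2})$. The last two terms of $f$ thus have second and third derivatives $o(1)$. They are also nonnegative, and $f(0)=0$. This proves the first claim.

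Under the conditions of the second claim, the same estimates give $\partial^2f/\partial z_j^2=-c_j+o(1)$. Now apply Lemma 8.

For the third claim, let $w_t=\sigma_ty_t/L$ and take the first $t$ with $w_t<1$. Every term of $K(y/L)$ is nondecreasing in $w_t$, and the gates before $t$ equal one. Hence $\sigma_t\,\partial f/\partial y_t\le w_t-2\beta(w_t)\le-1$. ∎

### B.3 What an Algorithm Can Learn

Fix the random seed of the algorithm, and count its output as a final query. Suppose it makes $m\le T/20$ queries in total.

**The signs.** Condition on $W$ and the indices. An answer at $(x,y)$ depends on the signs only up to the first $t$ with $\sigma_ty_t\le0$. Reveal these signs, or all signs if there is no such $t$. Each newly examined sign stops this scan with probability at least $\frac12$. A query therefore reveals at most two new signs in expectation. By Markov's inequality, the output satisfies $\sigma_ty_t\ge L$ for all $t$ with probability at most $2m/T\le\frac1{10}$.

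**The indices.** Let $f^A$ be $f$ with $F$ replaced by $G^A$. A query to $f^A$ can be answered with one product $A_jx_j$ for each $j$, and we include these products in the transcript. Let $\mathcal E$ be the event that every query with $|x|\le2R$ satisfies
$$|z|<\theta/2,\qquad|(A_jx_j)_{i_j}|<\theta/2\ \text{ for all }j,\qquad|q_T^A|<\tfrac12,\qquad N_T^A=0.$$
This event is determined by the transcript and the indices.

First take $A=\nu W$, so that the indices are independent of the transcript. On a query with $|x|\le2R$, the second moments of $|z|$ and $(A_jx_j)_{i_j}$ are $O(R^2/n)$ and $O(\nu^2R^2)$. By Markov's inequality and a union bound, the first two conditions hold at all queries with probability $1-o(1)$.

For the other two conditions, suppose that $|x|\le2R$ and that $x$ is independent of $W_j$. Gaussian tail bounds give $|q_j|<\frac12$ and $N_j=0$, except with probability at most $1/n$. Consider the auxiliary run in which query $t$ is answered using only the first $t$ terms of $\Gamma$. Its $t$-th query is independent of $W_t,\dots,W_T$. With probability $1-o(1)$, the two bounds therefore hold for all $t$ and all $j\ge t$. In that case the auxiliary run coincides with the run on $f^{\nu W}$, by Lemma 8. Hence $\Pr(\mathcal E)=1-o(1)$ when $A=\nu W$.

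Now compare this with $A=H$. The density of $W_j$ is proportional to $\exp(-\|W_j\|_F^2/4)$. Let $\Pi_j$ be the orthogonal projection onto the span of the queries in block $j$. The products reveal the orthogonal projection
$$\mathcal P_j(A_j)=A_j-(I-\Pi_j)A_j(I-\Pi_j).$$
Orthonormalize these linear measurements in the order in which they are made, and apply the chain rule for relative entropy. The relative entropy of the joint law of transcript and indices under $A=\nu W$, with respect to the law under $A=H$, is
$$\frac1{4\nu^2}\sum_j\mathbb E\|\mathcal P_j(e_{i_j}e_{i_j}^\top)\|_F^2\le\frac1{2\nu^2}\sum_j\mathbb E(\Pi_j)_{i_ji_j}\le\frac{Tm}{2\nu^2n}=o(1).$$
The expectations are under $A=\nu W$, where $\Pi_j$ is independent of $i_j$ and has rank at most $m$. By Pinsker's inequality, $\Pr(\mathcal E)=1-o(1)$ also when $A=H$.

**Conclusion.** On $\mathcal E$, (10) shows that the runs on $f^H$ and on $f$ coincide. If the output has $|x|\le2R$, then $N_T=0$ and $|q_T|\le|q_T^H|+Ts_T<1$, so layer $T$ is idle.

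By Lemma 10, with probability at least $0.9-o(1)$, $W$ is regular and the output has gradient of dual norm at least $1$ or curvature at most $-\frac15$. Choose $\epsilon_0<1$ with $\sqrt{C_0\epsilon_0}<\frac15$. Averaging gives a regular instance on which the randomized algorithm fails with probability at least $\frac12$.

The dimension is $(n+1)T$, a fixed polynomial in $T$. Other dimensions are obtained by adding unused coordinates. ∎

## Appendix C. Proof of Theorem 4

Fix an iterate $U$ with $f(U)>0$. Write $E=UU^\top-M^\star$, $e=|\mathcal A(E)|=\sqrt{2f(U)}$, $g=\nabla f(U)$ and $H=\nabla^2f(U)$. The norm $\|\cdot\|$ is the one in (2).

For a direction $Y$, put $J_Y=\mathcal A(UY^\top+YU^\top)$ and $Q_Y=\mathcal A(YY^\top)$. Expanding the square gives $\langle g,Y\rangle=\langle\mathcal A(E),J_Y\rangle$ and
$$H[Y,Y]=|J_Y|^2+2\langle\mathcal A(E),Q_Y\rangle,$$
$$f(U+Y)=f(U)+\langle g,Y\rangle+\tfrac12H[Y,Y]+\langle J_Y,Q_Y\rangle+\tfrac12|Q_Y|^2.\tag{11}$$
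Since $\|YY^\top\|_F=\|Y\|_{S_4}^2$, (1) gives $|Q_Y|\le\sqrt{1.1}\,\|Y\|^2/e$.

### C.1 Smoothness and Strict Saddle Property

**Lemma 11.** *For all $Y$, $|H[Y,Y]|\le7\kappa^\star\|Y\|^2$. Moreover, there is a direction $Z$ with*
$$\|Z\|^2\le3\|E\|_F^2,\qquad4\langle g,Z\rangle\ge H[Z,Z]+\tfrac12\|E\|_F^2.$$

*Proof.* By the Hoffman–Wielandt inequality, the positive part of $U^\top U-\sigma_1I$ has Frobenius norm at most $\|E\|_F$. Hence
$$\|UY^\top\|_F^2\le\sigma_1\|Y\|_F^2+\|E\|_F\|Y\|_{S_4}^2.$$
With (1), this gives $|H[Y,Y]|\le4.4\,\sigma_1\|Y\|_F^2+7e\|Y\|_{S_4}^2\le7\kappa^\star\|Y\|^2$.

Let $U^\star$ be a factor of $M^\star$ nearest to $U$ in Frobenius norm, and let $Z=U-U^\star$. Lemma 6 of Ge et al. (2017) states that
$$\|ZZ^\top\|_F^2\le2\|E\|_F^2,\qquad\sigma_r\|Z\|_F^2\le\frac{\|E\|_F^2}{2(\sqrt2-1)}.$$
These imply $\|Z\|^2\le3\|E\|_F^2$. As in their analysis, the identity $UZ^\top+ZU^\top=E+ZZ^\top$ gives
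$$H[Z,Z]-4\langle g,Z\rangle=|Q_Z|^2-3e^2\le(2.2-2.7)\|E\|_F^2.\qquad∎$$

### C.2 Progress in Each Iteration

Run CURVATURE with $\ell=7\kappa^\star$, $S=3$, and $\lambda$ chosen so that $\Lambda\lambda\le\frac1{12}$. There are two cases.

**Case 1: a direction $Y$ is returned.** Scale it so that $\|Y\|^2=\lambda e^2/3$, and move to the better of $U\pm Y$. The odd terms in (11) cancel on averaging, so
$$\min_\pm f(U\pm Y)\le f(U)-\frac{\lambda^2e^2}6+\frac{1.1\,\lambda^2e^2}{18}\le\Big(1-\frac{\lambda^2}5\Big)f(U).$$

**Case 2: a matrix $D$ is returned.** Substitute
$$\langle J_Y,Q_Y\rangle\le\tfrac12|J_Y|^2+\tfrac12|Q_Y|^2\le\tfrac12H[Y,Y]+e|Q_Y|+\tfrac12|Q_Y|^2$$
into (11). This gives $f(U+Y)\le f(U)+m(Y)$, where
$$m(Y)=\langle g,Y\rangle+(H+D)[Y,Y]+2\|Y\|^2+2\|Y\|^4/e^2.$$
The function $m$ is convex, and we step to its minimizer.

Let $a=(H+D)[Z,Z]\ge0$. Since $D[Z,Z]\le\|Z\|^2/12\le\|E\|_F^2/4$, Lemma 11 gives $4\langle g,Z\rangle\ge a+\|E\|_F^2/4$. For $t=1/200$,
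$$m(-tZ)\le-t\Big(\frac a4+\frac{\|E\|_F^2}{16}\Big)+t^2a+(6t^2+20t^4)\|E\|_F^2\le-\frac{f(U)}{4000}.$$

At the minimizer $Y$, differentiating along the ray through $Y$ gives $m(Y)\le-2\|Y\|^2$. Also $m\ge-f(U)$ everywhere, because $f\ge0$. It follows that $\|Y\|\le e$ and $\|g\|_*=O(\kappa^\star e)$. Lemma 6 with inverse-polynomial accuracy therefore yields a decrease of at least $f(U)/5000$, using $\tilde O(\sqrt{\kappa^\star/\lambda})$ queries.

In both cases $f$ decreases by a factor $1-\Omega(\lambda^2)$, so $N=O(\lambda^{-2}\log(f(U_0)/\epsilon))$ iterations suffice. Give each call failure probability $\delta/N$. The requirement $\Lambda\lambda\le\frac1{12}$ is then met with
$$1/\lambda=O\big(\log(d\kappa^\star\log(f(U_0)/\epsilon)/\delta)\big).$$
Each iteration costs $\tilde O(\sqrt{\kappa^\star})$ queries, which proves the theorem. ∎
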